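# Multiplicative Weights Converges in Zero-Sum Games When the Loser Learns Faster

Claude

*Autonomous unpublished manuscript*

Bailey and Piliouras showed that Multiplicative Weights Update (MWU) spirals away from the fully mixed equilibria of zero-sum games. The standard remedies change the update, through optimism or regularization. We show that the update can be left alone. Let each agent compare its payoff with a moving average of its own past payoffs, and use step size $\eta-\gamma$ when ahead and $\eta+\gamma$ when behind. In almost every two-player zero-sum game, of any size, the strategies themselves then converge to the Nash equilibrium.

- **Constant step sizes:** A gap $\gamma$ of order $\eta^2$ gives geometric convergence, and this order is necessary.
- **Vanishing step sizes:** One rule, with step sizes $(1+o(1))/\sqrt t$, works for almost all games and all fully mixed initial conditions.
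- **All games:** In every two-player zero-sum game, every fully mixed initial condition is led to an equilibrium by some positive step sizes whose ratio tends to one.

The main ingredient is a rigidity theorem. In almost every zero-sum game, no moving replicator orbit on the support of the equilibrium earns exactly the value of the game at all times.

## 1 INTRODUCTION

When two agents run MWU with small step sizes in a zero-sum game, their time-averaged strategies approximate a Nash equilibrium [11]. Bailey and Piliouras [1] proved that the strategies actually played do the opposite. Their K-L divergence from a fully mixed equilibrium never decreases, and they approach the boundary whenever the squared step sizes have infinite sum. This remains true if the two agents' step sizes differ by a fixed factor. Bailey and Piliouras concluded that equilibrium can be predictive only if agents depart substantially from dynamics like MWU.

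Their paper also records an exception. Its Proposition 3.7 and Appendix B describe step sizes that bring MWU to the mixed equilibrium of a $2\times2$ game. The agent earning more than the value pauses, and the other adjusts its step size so as to land on its equilibrium strategy. This requires knowledge of the equilibrium, and it works because each agent moves along a line. In a large game the agents still choose only two numbers per round, while the strategies oscillate in many dimensions.

Is the exception an accident of dimension two, or is divergence caused by the fixed ratio between the step sizes? And if step sizes are enough, can agents find them without knowing the game? The second question goes back to the "Win or Learn Fast" (WoLF) principle of Bowling and Veloso [5], whose convergence theorem is also for $2\times2$ games. We show that step sizes are enough in every two-player zero-sum game, and that a WoLF rule finds them in almost every one.

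### 1.1 Results

Our main result is Theorem 3.3: MWU with the WoLF rule converges in almost every two-player zero-sum game, whether or not the equilibrium is fully mixed. Besides its strategy, each agent stores one number. It needs no knowledge of the payoff matrix, the value or the equilibrium.

With constant step sizes $\eta\pm\gamma$, convergence is geometric once $\gamma/\eta^2$ is large and $\gamma/\eta$ is small. Thus a second-order change in the step sizes reverses the conclusion of [1]. With vanishing step sizes no game-dependent tuning is needed. The rule also nearly preserves the regret guarantee of MWU. As for optimistic MWU [6, 25], the constants in the rate depend on the game. Ours come from a compactness argument and are not explicit.

Each round of WoLF reduces the K-L divergence roughly in proportion to the distance between the current payoff and the value. The difficulty is that in large games the payoff can equal the value forever, far from equilibrium. Symmetric play in Rock-Paper-Scissors is an example. Theorem 3.5 shows that almost no game allows this. Its proof complexifies the replicator equation and degenerates the game to one that can be solved explicitly.

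Theorem 4.1 covers the remaining games. It extends the $2\times 2$ construction of [1] to all two-player zero-sum games, using step sizes that depend on the game and the initial condition. Finally, Proposition 4.2 shows that the main theorem needs its feedback, its gap of order $\eta^2$, and its exceptional set of games.

### 1.2 Related Work

**Divergence and recurrence.** Cheung [8] extended the analysis of [1] in graphical constant-sum games. Cheung and Piliouras [9] showed that MWU expands volume, and we reuse their argument in Proposition 4.2(a). The continuous-time limit of MWU is Hamiltonian [2, 15] and Poincaré recurrent [19, 21]. Both facts enter Theorem 4.1.

**Changing the update.** Optimistic MWU converges in the last iterate [10, 25]. Recent work treats convex-concave problems [20], unequal step sizes [13], and the amount of optimism required [26]. Anchoring is another remedy [7]. These methods change the direction of the update. We change only its length.

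**Changing the step size.** Bowling and Veloso [5] proved convergence of WoLF for infinitesimal gradient ascent in $2\times2$ games, with winning defined through a known equilibrium. Bowling [4] removed that knowledge by maintaining a second strategy, again with a convergence theorem for two actions. Moving payoff benchmarks are standard in reinforcement models [3]. Shugart and Altschuler [23] made unconstrained gradient descent-ascent converge with schedules that are sometimes negative, and showed that nonnegative schedules fail. Our step sizes are positive but respond to payoffs. We know of no earlier theorem beyond $2\times2$ games in which positive step sizes alone bring MWU to a fully mixed equilibrium.

**Control theory and mechanics.** Damping a conserved quantity and then excluding undamped orbits is the method of Jurdjevic and Quinn [16]. Our exclusion problem resembles Saari's conjecture in celestial mechanics, which Schmah and Stoica [22] proved for generic vector fields. They perturb within an infinite-dimensional class, whereas we may vary only the payoff matrix. The use of recurrence to reverse time in Theorem 4.1 follows Lobry [18].

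## 2 DEFINITIONS

### 2.1 Zero-Sum Games

A game is a matrix $A\in\mathbb R^{m\times n}$. A profile is a pair $z=(x,y)\in\Delta_m\times\Delta_n$ of mixed strategies. It is *fully mixed* if all its coordinates are positive. The payoffs are $u_1=u$ and $u_2=-u$, where $u(z)=x^\top Ay$. We write $v$ for the value. "Almost every" refers to Lebesgue measure on $\mathbb R^{m\times n}$.

A Nash equilibrium $z^*=(p,q)$ with supports $I,J$ is *strictly complementary* if $(Aq)_i<v$ for $i\notin I$ and $(A^\top p)_j>v$ for $j\notin J$. Every game has one [12], and we fix one. Almost every game has a unique equilibrium [24].

Let $B=A_{IJ}-v\mathbf 1\mathbf 1^\top$. When multiplying by $B$ we restrict vectors to $I$ or $J$. If the equilibrium is unique, then
$$\ker B=\mathbb Rq,\qquad \ker B^\top=\mathbb Rp.$$
Indeed, a larger kernel would contain a nonzero vector with coordinate sum zero, along which the equilibrium could be perturbed. In particular $|I|=|J|$ in this case.

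### 2.2 Multiplicative Weights and the WoLF Rule

From a fully mixed $z^0$, the agents update with step sizes $\alpha_t$ and $\beta_t$:
$$x_i^{t+1}\propto x_i^t\,e^{\alpha_t(Ay^t)_i},\qquad y_j^{t+1}\propto y_j^t\,e^{-\beta_t(A^\top x^t)_j}.\tag{MWU}$$
In the notation of [1], $\alpha_t=\ln(1+\epsilon_{1t})$ and $\beta_t=\ln(1+\epsilon_{2t})$.

Fix numbers $0<\gamma_t<\eta_t\le1$ and let $\delta_t=\gamma_t/\eta_t$. Agent $i$ keeps a benchmark $w_i^t$, initialized anywhere between its smallest and largest possible payoffs, and uses
$$\text{step size}=\begin{cases}\eta_t-\gamma_t&\text{if }u_i(z^t)\ge w_i^t,\\ \eta_t+\gamma_t&\text{otherwise,}\end{cases}\qquad w_i^{t+1}=(1-\gamma_t)w_i^t+\gamma_tu_i(z^t).\tag{WoLF}$$

Shifting an agent's payoffs and benchmark by a constant does not change play. Our results therefore cover constant-sum games, and **when analyzing a fixed game we assume $v=0$.**

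### 2.3 K-L Divergence from a Nash Equilibrium

Let $K_1=\sum_ip_i\ln(p_i/x_i)$, $K_2=\sum_jq_j\ln(q_j/y_j)$, and $K=K_1+K_2=D_{KL}(z^*\|z)$. Define
$$\mu(z)=\sum_{i\notin I}x_i+\sum_{j\notin J}y_j,\qquad \rho(z)=\|z-z^*\|^2+\mu(z).$$
A superscript $t$ denotes evaluation at $z^t$. The letters $c,C$ denote positive constants that depend only on the game and $z^*$, and may change from line to line.

Strict complementarity gives
$$p^\top Ay\ge0\ge x^\top Aq,\qquad c\mu\le p^\top Ay-x^\top Aq\le C\mu.\tag{1}$$
We also have
$$c\min\{1,K\}\le\rho\le C\min\{1,K\}.\tag{2}$$
Near $z^*$, this follows by Taylor expansion of $K=\mu+\sum_{l:z_l^*>0}\big(z_l^*\ln(z_l^*/z_l)-z_l^*+z_l\big)$. Away from $z^*$, both $\rho$ and $\min\{1,K\}$ lie between positive constants. Finally,
$$|u|+\sum_ix_i(Ay)_i^2+\sum_jy_j(A^\top x)_j^2\le C\rho.\tag{3}$$
This holds because $u=(x-p)^\top A(y-q)+p^\top Ay+x^\top Aq$, and actions in $I$ and $J$ have payoffs $O(\|z-z^*\|)$.

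### 2.4 Replicator Dynamics

Let $X$ be the vector field $\dot x_i=x_i((Ay)_i-u)$, $\dot y=0$. Let $Y$ be the vector field $\dot x=0$, $\dot y_j=y_j(u-(A^\top x)_j)$. The *replicator dynamics* is the flow of $X+Y$. It is real-analytic and preserves supports.

## 3 CONVERGENCE TO EQUILIBRIUM IN MULTIPLICATIVE WEIGHTS UPDATE

We begin with the one-step computation of [1], keeping the two step sizes separate.

**Lemma 3.1.** *One round of (MWU) with $0\le\alpha,\beta\le2$ changes the divergences by*
$$\Delta K_1=\alpha(u-p^\top Ay)+R_1,\qquad \Delta K_2=\beta(x^\top Aq-u)+R_2,$$
*where $0\le R_1\le C\alpha^2\rho$ and $0\le R_2\le C\beta^2\rho$.*

*Proof.* Substitution gives the first identity with $R_1=\ln\sum_ix_ie^{\alpha(Ay)_i}-\alpha u$. Jensen's inequality gives $R_1\ge0$. The bound $\ln s\le s-1$ and Taylor's theorem give $R_1\le C\alpha^2\sum_ix_i(Ay)_i^2$, and (3) applies. The second agent is symmetric. □

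The total change contains the term $(\alpha-\beta)u$. It vanishes for equal step sizes and is negative when the agent below the value learns faster. To profit from it, we must keep $u$ from staying near zero.

**Definition 3.2.** A game is *regular* if:

- (R1) it has a unique equilibrium $z^*=(p,q)$;
- (R2) the nonzero singular values of $S=\operatorname{diag}(\sqrt p)\,B\operatorname{diag}(\sqrt q)$ are distinct;
- (R3) $z^*$ is the only profile with $\mu=0$ whose replicator orbit has payoff $v$ at all times.

We can now state the main result.

**Theorem 3.3.** *For every regular game, and hence for almost every two-player zero-sum game, there are $\theta,c,C>0$ with the following property. Suppose both agents use (MWU) with (WoLF), that $\sum_t\gamma_t=\infty$, and that for some $T$*

1. *$\delta_T(1+K^T)\le\theta$;*
2. *$\eta_t\le\theta\delta_t$ and $(1-\gamma_t)\delta_t\le\delta_{t+1}\le\delta_t$ for all $t\ge T$.*

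*Then $z^t$ converges to the Nash equilibrium, and for all $t\ge T$*
$$D_{KL}(z^*\|z^t)\le C\exp\Big(K^T-c\sum_{s=T}^{t-1}\gamma_s\Big).$$

Section 3.1 proves that almost every game is regular. Section 3.2 gives schedules that satisfy the two conditions. Regularity is used only through the next lemma, which is proved in Appendix A.

**Lemma 3.4.** *For every regular game there is $\theta_0>0$ such that the following holds. Consider a block of consecutive rounds of (MWU) starting at $z$. Suppose there are numbers $0<\eta_t\le\theta_0$ with $1\le\sum\eta_t\le2$ and $|\alpha_t-\eta_t|,|\beta_t-\eta_t|\le\theta_0\eta_t$. Then $\rho^t\le C\rho(z)$ throughout the block, and*
$$\sum_t\eta_t\big(|u^t|+\mu^t\big)\ge c\rho(z).$$

*Proof of Theorem 3.3.* We take $\theta$ small. No constant $c$ or $C$ below depends on $\theta$. For $t\ge T$ we have $\eta_t\le\delta_t\le\theta$ and $\eta_t^2\le\theta\gamma_t$. By Lemma 3.1 and (1)–(3),
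$$K^{t+1}\le(1+C\eta_t)K^t.\tag{4}$$

*The effect of the rule.* Let $e_1=w_1$ and $e_2=-w_2$. These are the agents' errors in estimating the value, and both satisfy $e_i^{t+1}=(1-\gamma_t)e_i^t+\gamma_tu^t$. The rule sets $\alpha_t=\eta_t-\gamma_ts_1$ and $\beta_t=\eta_t+\gamma_ts_2$, with signs $s_i$ such that $s_i(u^t-e_i^t)=|u^t-e_i^t|$. Hence $s_iu^t\ge|u^t|-2|e_i^t|$. Lemma 3.1 and (1) give
$$K^{t+1}-K^t\le-2\gamma_t|u^t|+2\gamma_t\big(|e_1^t|+|e_2^t|\big)-c\eta_t\mu^t+C\theta\gamma_t\rho^t.\tag{5}$$

*The benchmarks track the value.* Both $e_i$ and $\delta_tK_1$ receive an increment of about $\gamma_tu^t$ in each round, so we consider their difference $f_i^t=e_i^t-\delta_tK_1^t$. Direct substitution gives
$$f_i^{t+1}-(1-\gamma_t)f_i^t=\delta_t\big(\eta_tu^t-\Delta K_1\big)-\gamma_t\delta_tK_1^t+(\delta_t-\delta_{t+1})K_1^{t+1}.$$
By Lemma 3.1, $|\eta_tu^t-\Delta K_1|\le\gamma_t|u^t|+C\eta_t\mu^t+C\eta_t^2\rho^t$. Using (2)–(4) and condition 2, we obtain
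$$\big|f_i^{t+1}-(1-\gamma_t)f_i^t\big|\le C\gamma_t(\delta_tK^t+\mu^t).\tag{6}$$

Let $f=|f_1|+|f_2|$ and $V=K+3f$. We combine (5) and (6), noting that $|e_1^t|+|e_2^t|\le f^t+2\delta_tK^t$. For small $\theta$, the term $-c\eta_t\mu^t$ dominates the multiples of $\gamma_t\mu^t$. Thus
$$V^{t+1}-V^t\le-\gamma_t\big(|u^t|+\mu^t+f^t\big)+C\gamma_t\big(\delta_tK^t+\theta\rho^t\big).\tag{7}$$

*Summing over blocks.* Divide the rounds $t\ge T$ into consecutive blocks with $1\le\sum\eta_t\le2$. Fix a block. Let $\delta,K,\rho,f,V$ denote values at its start, and let $V^+$ be the value of $V$ at the start of the next block. Within the block,
$$\delta/2\le\delta_t\le\delta,\qquad K^t\le CK,\qquad\rho^t\le C\rho,\qquad f^t\ge f/2-C\delta K.$$
These follow from condition 2, (4), Lemma 3.4 and (6), respectively. Summing (7) and applying Lemma 3.4 gives
$$V^+-V\le-c\delta(\rho+f)+C\delta(\delta K+\theta\rho).\tag{8}$$

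The benchmarks stay in the range of the payoffs, so condition 1 gives $V^T\le K^T+C$. Suppose inductively that $V\le V^T$. Then $\delta(1+K)\le C\theta$, and by (2),
$$\delta K\le\delta(1+K)\min\{1,K\}\le C\theta\rho.$$
For small $\theta$, (8) therefore yields
$$V^+\le V-c\delta\min\{1,V\},\tag{9}$$
which continues the induction.

Let $g(V)=V$ for $V\le1$ and $g(V)=e^{V-1}$ for $V\ge1$. The function $\ln g$ is concave with derivative $1/\min\{1,V\}$, so (9) implies $g(V^+)\le e^{-c\delta}g(V)$. We have $V\le g(V)\le e^V$. Within each block, $\sum\gamma_t\le2\delta$ and $K^t\le CV$. Multiplying over blocks proves the stated bound. □

### 3.1 Replicator Orbits with Constant Payoff

**Theorem 3.5.** *Almost every zero-sum game is regular.*

The substance is (R3). Let $k=|I|=|J|\ge2$. A replicator orbit with $\mu=0$ and payoff $v$ solves the Lotka–Volterra system
$$\dot x_i=x_i(By)_i,\qquad\dot y_j=-y_j(B^\top x)_j.\tag{10}$$
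We study (10) for complex $B$, complex $z=(x,y)\in\mathbb C^{2k}$, and complex time. Write it as $\dot z_l=z_l\ell_l(z)$, where $\ell(z)=(By,-B^\top x)$. Let $D$ denote differentiation along (10). The sum $\sum x_i+\sum y_j$ is conserved. Put $\sigma=\sum x_i-\sum y_j$ and
$$W_B=\{z\in\mathbb C^{2k}: D^r\sigma(z)=0\text{ for all }r\ge0\}.$$
This is the set of initial conditions whose solutions stay in $\{\sigma=0\}$. It is an algebraic cone, because each $D^r\sigma$ is homogeneous in $z$. It is invariant under (10), and $\sum x_i$ is constant along every solution in it.

Call $z\in W_B$ a *witness* for $B$ if $\sum x_i=1$, no coordinate of $z$ is zero, and $z$ is not stationary. We first solve one special case.

**Lemma 3.6.** *For $B_0=\operatorname{diag}(1,\dots,1,0)$, every point of $W_{B_0}$ is stationary.*

*Proof.* The coordinates $x_k,y_k$ are constant. For $i<k$ we have $\dot x_i=x_iy_i=-\dot y_i$. Suppose this pair moves, so that its initial values $a,b$ are nonzero. Then $x_i=\dot h/h$, where
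$$h(s)=b+ae^{(a+b)s}\ \text{ if }a+b\ne0,\qquad h(s)=1+as\ \text{ if }a+b=0.$$
In both cases $h$ has a complex zero. So every moving $x_i$ is meromorphic on $\mathbb C$, has a pole, and has only positive residues. The poles cannot cancel in $\sum x_i$. Since that sum is constant, no pair moves. □

Let $\mathcal D$ be the variety of singular complex $k\times k$ matrices. It has dimension $k^2-1$. It is irreducible, being the image of $(P,Q)\mapsto PQ^\top$ with $P,Q\in\mathbb C^{k\times(k-1)}$. We use three standard facts [14]:

- Polynomial images of constructible sets are constructible.
- The zero set of a nonzero regular function on an irreducible variety is empty or has pure codimension one.
- The normalization of a variety is finite and birational over it, and is smooth outside codimension two.

**Lemma 3.7.** *The matrices in $\mathcal D$ that have a witness lie in a proper closed subvariety of $\mathcal D$.*

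*Proof.* These matrices form a constructible set. If the lemma fails, this set contains a nonempty Zariski open subset of $\mathcal D$. Join a factorization $PQ^\top$ of $B_0$ by a line to a factorization of a matrix in that subset. This gives a polynomial family $B(\lambda)$ with $B(0)=B_0$ that has a witness for all but finitely many $\lambda\in\mathbb C$.

Choose an irreducible component $Z$ of $\{(\lambda,z):z\in W_{B(\lambda)}\}$ that contains witnesses for infinitely many $\lambda$. Scaling $z$ and following (10), with $D\lambda=0$, preserve this algebraic set. Both are local flows, so they preserve each of its irreducible components. Neither $\lambda$ nor any $z_l$ vanishes identically on $Z$.

The orbit of a witness is a nonconstant curve in $\{\sum x_i=1\}$. The cone over it has dimension two and lies in a single fiber of $\lambda$. Hence $\dim Z\ge3$. Also, $Z$ contains $(\lambda,0)$ for infinitely many $\lambda$, and therefore for all $\lambda$. So $Z\cap\{\lambda=0\}$ is nonempty. Let $E$ be one of its irreducible components. Then
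$$d:=\dim E=\dim Z-1\ge2.$$
By Lemma 3.6, $Dz_l=z_l\ell_l$ vanishes on $E$ for every $l$. We claim that $\ell_l$ itself vanishes on $E$, even when $z_l$ does.

Pass to the normalization $\tilde Z$ of $Z$, and choose a divisor $\tilde E\subset\tilde Z$ that maps onto $E$. Near a general point of $\tilde E$, both $\tilde Z$ and $\tilde E$ are smooth. There we can choose a holomorphic local equation $\tau$ for $\tilde E$ such that
$$\lambda=\tau^e,\qquad z_l=\tau^{m_l}g_l\quad\text{for all }l,$$
with integers $e\ge1$, $m_l\ge0$ and nowhere vanishing holomorphic functions $g_l$.

Some $d$ of the coordinates $z_l$ are algebraically independent on $E$. Call them $\omega_1,\dots,\omega_d$. At a general point of $\tilde E$, the functions $(\tau,\omega_1,\dots,\omega_d)$ are local coordinates on $\tilde Z$. On the dense open set where $\tau\neq 0$ and $\tilde Z\to Z$ is an isomorphism, $D\lambda=0$ gives $D\tau=0$. On that set,
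$$\ell_l=\frac{Dz_l}{z_l}=\frac{Dg_l}{g_l}=\sum_{a=1}^d\frac{1}{g_l}\frac{\partial g_l}{\partial\omega_a}\,D\omega_a.$$
The first and last expressions are holomorphic across $\tau=0$, and each $D\omega_a$ vanishes there. This proves the claim.

Thus $B_0y=0$, $B_0^\top x=0$ and $\sigma=0$ on $E$. These equations define a line, contradicting $d\ge2$. □

*Proof of Theorem 3.5.* Condition (R1) holds almost everywhere. Fix the supports $I,J$, of common size $k$. If $k=1$, the other two conditions are trivial, so let $k\ge2$.

Let $\mathcal N$ be a proper closed subvariety of $\mathcal D$. The set $\{B+v\mathbf 1\mathbf 1^\top:B\in\mathcal N,\ v\in\mathbb C\}$ has dimension less than $k^2$, so its real points have measure zero. After discarding a null set of games, we may therefore assume that $B$ avoids any given finite list of such subvarieties. We use three kinds.

First, we assume that $B$ has no witness, by Lemma 3.7. Second, we assume that every minor of $B$ of order less than $k$ is nonzero.

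Third, let $\tilde p=\operatorname{adj}(B)^\top\mathbf 1$ and $\tilde q=\operatorname{adj}(B)\mathbf 1$. We assume that $\operatorname{diag}(\tilde p)B\operatorname{diag}(\tilde q)B^\top$ has distinct eigenvalues. The discriminant of its characteristic polynomial is a polynomial in $B$. It is nonzero when $B$ is symmetric with kernel spanned by $\mathbf 1$ and with its other eigenvalues distinct and positive. So it defines a proper subvariety of $\mathcal D$.

Under (R1), $\operatorname{adj}(B)$ is a nonzero multiple of $qp^\top$. The matrix in the third assumption is then similar to a nonzero multiple of $SS^\top$. This gives (R2).

For (R3), let $z$ have $\mu=0$ and payoff $v$ along its orbit. In the closure of the orbit, choose a point $z'$ with supports $I',J'$ of least total size. Its orbit also solves (10). By minimality and compactness, the coordinates in $I'$ and $J'$ are bounded away from zero along the orbit of $z'$. Averaging their logarithmic derivatives over long times gives probability vectors $\bar x,\bar y$ with
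$$B_{I'J'}\bar y=0,\qquad B_{I'J'}^\top\bar x=0.$$
So $B_{I'J'}$ has rank less than $\min\{|I'|,|J'|\}$. The assumption on minors forces $I'=I$ and $J'=J$. Hence $z$ is positive on all of $I$ and $J$. Since $z$ is not a witness, it is stationary. Then $By=0$ and $B^\top x=0$, so $z=z^*$. □

### 3.2 Constant and Vanishing Step Sizes

Taking $T=0$ in Theorem 3.3 gives geometric convergence with two fixed step sizes.

**Corollary 3.8.** *For almost every zero-sum game there is $C$ such that, whenever*
$$C\eta^2\le\gamma\le\frac{\eta}{C(1+K^0)},$$
*(WoLF) with step sizes $\eta\pm\gamma$ satisfies $K^t\le Ce^{K^0-\gamma t/C}$.*

For uniform initial strategies, $K^0\le\ln(mn)$. With vanishing step sizes, the agents need to know neither $C$ nor $K^0$.

**Corollary 3.9.** *Let $\eta_t=(t+2)^{-1/2}$ and $\gamma_t=(t+2)^{-b}$, where $3/4<b<1$. In almost every zero-sum game, from every fully mixed initial condition, (WoLF) satisfies $K^t=O(\exp(-ct^{1-b}))$.*

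*Proof.* Here $\delta_t=(t+2)^{1/2-b}$, so condition 2 of Theorem 3.3 holds for large $t$. Lemma 3.1 gives $K^{t+1}-K^t\le C(\gamma_t+\eta_t^2)$. Hence $\delta_t(1+K^t)=O(t^{3/2-2b})\to0$, and condition 1 holds for large $T$. □

If the equilibrium is fully mixed, the same schedule with $\gamma_t=0$ sends every non-equilibrium initial condition to the boundary [1, Theorem 3.5].

The rule costs little against an adversary.

**Proposition 3.10.** *Suppose an agent with $m$ actions starts from the uniform strategy and uses (WoLF) with constant $\eta,\gamma$. Against any payoff vectors in $[-1,1]^m$, its regret over $N$ rounds is at most $(\ln m)/\eta+2\eta N+2\gamma N/\eta$.*

*Proof.* Let $r_t\in[-2,2]$ be the regret in round $t$ with respect to action $i$. Hoeffding's lemma gives $\ln x_i^{t+1}-\ln x_i^t\ge\alpha_tr_t-\alpha_t^2/2$. So $\sum\alpha_tr_t\le\ln m+2\eta^2N$. Replacing each $\alpha_t$ by $\eta$ changes the left side by at most $2\gamma N$. □

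For example, $\eta=N^{-1/2}$ and $\gamma=(\ln N)^2/N$ give regret $O(\sqrt N(\ln m+\ln^2N))$. In self-play in almost every game, the same choice gives $K^N=O(e^{-c\ln^2N})$, which decays faster than any power of $N$.

## 4 EXTENSIONS

We now turn to games that need not be regular, and then to the limits of what step sizes can do.

### 4.1 Every Zero-Sum Game

**Theorem 4.1.** *For every two-player zero-sum game, every fully mixed $z^0$ and every $\varepsilon>0$, there are step sizes $\alpha_t,\beta_t\in(0,\varepsilon)$ with $1\le\alpha_t/\beta_t\le1+\varepsilon$ and $\alpha_t/\beta_t\to1$ for which (MWU) converges to a Nash equilibrium.*

The analogous statement for unconstrained gradient descent-ascent is false. For the payoff $x^\top y$ with $x,y\in\mathbb R^2$, the step $(x,y)\mapsto(x+\alpha y,\,y-\beta x)$ multiplies $\det(x,y)$ by $1+\alpha\beta$. Up to a change of coordinates and scale, this is the linearization of MWU in Rock-Paper-Scissors. So Theorem 4.1 must use the nonlinearity of MWU.

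The proof, in Appendix B, does so through the moment generating function of an agent's payoffs. At a profile where no choice of step sizes can reduce $K$, the entire distribution of payoffs must stay constant along the replicator orbit. Only equilibria have this property.

### 4.2 Limits of Step-Size Rules

**Proposition 4.2.** *Let $m,n\ge2$, and suppose the equilibrium $z^*$ is unique and fully mixed.*

*(a) If $\alpha_t,\beta_t>0$ are fixed in advance, the initial conditions from which (MWU) converges to $z^*$ have measure zero.*

*(b) There is $c>0$ such that, if $\alpha_t,\beta_t\in(0,1]$ and $|\alpha_t-\beta_t|\le c\min\{\alpha_t,\beta_t\}^2$ for all $t$, then no trajectory with $z^0\ne z^*$ converges to $z^*$.*

*(c) Suppose $A=-A^\top$, $x^0=y^0\ne p$, and both agents choose step sizes by the same deterministic function of their own history. Then play does not converge to $z^*$.*

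*Proof.* Use the coordinates $\xi=\ln x$ and $\zeta=\ln y$, each modulo constant vectors. One round is the map $(\xi,\zeta)\mapsto(\xi+\alpha Ay,\ \zeta-\beta A^\top x)$. If two points have the same image, then
$$\langle\xi-\xi',x-x'\rangle/\alpha+\langle\zeta-\zeta',y-y'\rangle/\beta=0.$$
Both inner products are symmetrized K-L divergences, so the points coincide. The map is therefore injective.

(a) As in [9], the Jacobian determinant is $\det(\mathrm{Id}+\alpha\beta A\Sigma_yA^\top\Sigma_x)$, where $\Sigma_x=\operatorname{diag}(x)-xx^\top$. It is at least one, because a product of two positive semidefinite matrices has nonnegative eigenvalues. Let $U$ be a ball about $z^*$. The initial conditions with $z^t\in U$ for all $t\ge T$ have volume at most $\operatorname{vol}U$. These sets increase with $T$, so their union obeys the same bound. Now shrink $U$.

(b) The vector $Ay=A(y-q)$ is orthogonal to $p$ and has norm at least $c\|y-q\|$. Near $z^*$, its variance under $x$ is therefore at least $c\|y-q\|^2$. Hence $R_1\ge c\alpha^2\|y-q\|^2$, and likewise $R_2\ge c\beta^2\|x-p\|^2$. Since $|u|\le C\|z-z^*\|^2$, the hypothesis makes $\Delta K=(\alpha-\beta)u+R_1+R_2$ nonnegative near $z^*$. By injectivity $K^t>0$ for all $t$, so $K^t\not\to0$.

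(c) By induction, $x^t=y^t$ and $\alpha_t=\beta_t$ for all $t$. Then $K^t$ is nondecreasing [1, Theorem 3.1]. □

## 5 CONCLUSIONS

The divergence of MWU in zero-sum games survives changes of scale, but it does not survive a small dependence of the step size on success. Agents who learn slightly faster when they are doing worse than usual reach the equilibrium of almost every two-player zero-sum game. Observed convergence to equilibrium is therefore compatible with agents who update multiplicatively in every round.

Several questions remain. How do the constants in Theorem 3.3 grow with the size of a random game? Is there a simple randomized rule that achieves the convergence of Theorem 4.1 without knowledge of the game? And what is the right notion of winning in polymatrix games, where an equilibrium strategy no longer guarantees a fixed payoff?

## A PROOF OF LEMMA 3.4

One round of (MWU) is a smooth function of $(\alpha,\beta,z)$ that fixes $z^*$ for all $\alpha,\beta$. Hence
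$$z^{t+1}-z^t=\eta_t\Big((X+Y)(z^t)+O\big(\theta_0\|z^t-z^*\|\big)\Big).\tag{11}$$
Let $r=\|z-z^*\|$, which we may assume is positive. Since $X+Y$ vanishes at $z^*$, (11) gives $\|z^t-z^*\|\le Cr$ throughout the block. Each coordinate changes by a factor $e^{O(\eta_t)}$ per round, so $c\mu(z)\le\mu^t\le C\mu(z)$. This proves $\rho^t\le C\rho(z)$.

Suppose the second assertion fails. Then there is a sequence of blocks with $\theta_0\to0$ and
$$\sum_t\eta_t\big(|u^t|+\mu^t\big)=o(\rho(z)).\tag{12}$$
This forces $\mu(z)=o(\rho(z))$. So $\rho(z)\sim r^2$, and $\mu^t=o(r^2)$ uniformly in the block. Give round $t$ duration $\eta_t$ and interpolate linearly. We pass to a subsequence along which $z$ and $(z-z^*)/r$ converge.

First suppose $r$ has a positive limit. By (11), the paths converge on $[0,1]$ to a replicator orbit that starts away from $z^*$. By (12), $u=\mu=0$ on this part of the orbit. By analyticity the same holds at all times, contradicting (R3).

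Now suppose $r\to0$. By (11), the rescaled paths $(z^t-z^*)/r$ converge to a nonzero solution $(a,b)$ of the replicator equation linearized at $z^*$. Since $\mu^t=o(r^2)$, the vectors $a$ and $b$ are supported on $I$ and $J$. Each has coordinate sum zero, and
$$\dot a=\operatorname{diag}(p)Bb,\qquad\dot b=-\operatorname{diag}(q)B^\top a.$$
Moreover $u^t/r^2$ converges uniformly to $a^\top Bb$. By (12), $a^\top Bb=0$ on $[0,1]$.

Set $\tilde a=\operatorname{diag}(p)^{-1/2}a$ and $\tilde b=\operatorname{diag}(q)^{-1/2}b$. Then $\dot{\tilde a}=S\tilde b$ and $\dot{\tilde b}=-S^\top\tilde a$. These vectors are orthogonal to $\sqrt p$ and $\sqrt q$, which span the kernels of $S^\top$ and $S$. Let $\sigma_l$ be the positive singular values of $S$. In the corresponding singular bases, $\tilde a_l=r_l\sin(\sigma_ls+\phi_l)$ and $\tilde b_l=r_l\cos(\sigma_ls+\phi_l)$. Therefore
$$0=a^\top Bb=\tfrac12\sum_l\sigma_lr_l^2\sin(2\sigma_ls+2\phi_l)\qquad(0\le s\le1).$$
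By (R2) the frequencies are distinct, so every $r_l$ is zero. This contradicts $(a,b)\ne0$. □

## B PROOF OF THEOREM 4.1

We work first in continuous time. Fix $\varepsilon>0$. A *controlled path* follows finitely many of the fields $Z_a=aX+Y$, with $a\in[1,1+\varepsilon]$, one after another and forward in time. Along $Z_a$,
$$\dot K_1=a(u-p^\top Ay),\qquad\dot K_2=x^\top Aq-u.\tag{13}$$
These identities hold with any profile in place of $(p,q)$.

Given a fully mixed $z^0$ and $M>K(z^0)$, let $\mathcal R$ be the set of endpoints of controlled paths from $z^0$ that stay in $\{K<M\}$.

We use Krener's theorem [17]. Suppose a family of smooth vector fields and their iterated Lie brackets span the tangent space at a point. Then, within any neighborhood of that point, the set reachable by following the fields forward in time has nonempty interior.

**Lemma B.1.** *If $z^*$ is fully mixed, then $\overline{\mathcal R}$ contains a fully mixed equilibrium.*

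*Proof.* Every equilibrium $(p',q')$ now satisfies $Aq'=0$ and $A^\top p'=0$. By (13), the divergences from two equilibria differ by a constant on $\mathcal R$. We may thus replace $z^*$ by any fully mixed equilibrium, shifting $M$ so that $\mathcal R$ is unchanged. We use induction on $m+n$, the case $m=n=1$ being trivial.

*Step 1: Removing ties.* A *tie* at a profile is a pair of actions of one agent with equal payoffs. Replace $z^0$ by a point of $\mathcal R$ with the fewest ties, which can only shrink $\mathcal R$. Suppose a tie remains, say between rows $i$ and $i'$.

No new ties appear near $z^0$, so by minimality this tie persists along all short controlled paths. For a fixed sequence of fields, the endpoint is analytic in the durations. So the tie persists along all controlled paths, and $x_i/x_{i'}$ is constant along them.

The replicator orbit of $z^0$ conserves $K$, so its logarithmic coordinates are bounded. Any limit point of its time averages therefore gives equal payoffs to all actions of each agent. It is a fully mixed equilibrium with the same ratio $x_i/x_{i'}$, and we take it as $z^*$.

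Now merge rows $i$ and $i'$ into one row, their mixture in this ratio. This preserves $K$ and the controlled paths from $z^0$. By induction, $\overline{\mathcal R}$ contains a fully mixed equilibrium of the merged game. Rows $i$ and $i'$ are tied there, so it is an equilibrium of the original game. From now on we may assume that $z^0$ has no ties.

*Step 2: The reachable set has interior.* Use the coordinates $(\xi,\zeta)$ from Proposition 4.2. There $X=(Ay,0)$ and $Y=(0,-A^\top x)$. Both fields are tangent to the affine space $\Lambda$ through $z^0$ with directions $\operatorname{range}A\times\operatorname{range}A^\top$, modulo constants. Both are divergence-free on $\Lambda$.

For a function $f$, define the Hamiltonian field $H_f=(A\nabla_\zeta f,\,-A^\top\nabla_\xi f)$. Then $H_fg=-H_gf$, and $X=H_{K_2}$, $Y=H_{K_1}$. Let $\varphi_s$ and $\psi_s$ be the flows of $X$ and $Y$, and put
$$F_s=K_1\circ\varphi_s=K_1+\ln\sum_ix_ie^{s(Ay)_i},\qquad G_s=K_2\circ\psi_s=K_2+\ln\sum_jy_je^{-s(A^\top x)_j}.$$
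Hamiltonian flows preserve the Poisson bracket, so $H_{F_s}$ is the pullback of $Y$ by $\varphi_s$. Its time-$r$ flow is $\varphi_{-s}\circ\psi_r\circ\varphi_s$. Its derivatives in $s$ at zero are the brackets $[X,[X,\dots,[X,Y]]]$. The symmetric statements hold for $G_s$.

Suppose a tangent vector $(\dot\xi,\dot\zeta)$ at $z^0$ is annihilated by all $dF_s$ and $dG_s$. Normalize it so that $p^\top\dot\xi=0$, and let $\dot y$ be the induced variation of $y$. Then
$$\sum_ix_ie^{s(Ay)_i}\big(\dot\xi_i+s(A\dot y)_i\big)=0\qquad\text{for all }s.$$
The exponents are distinct, so $\dot\xi=0$. Likewise $\dot\zeta=0$.

These differentials therefore span the cotangent space. Since $Aq=0$ and $A^\top p=0$, their Hamiltonian fields span the tangent space of $\Lambda$. By analyticity in $s$, so do $X$, $Y$ and their brackets. The fields $Z_a$ generate the same Lie algebra as $X$ and $Y$. By Krener's theorem, the interior $U$ of $\mathcal R$ in $\Lambda$ is nonempty. Since flows are diffeomorphisms, a controlled path that starts in $U$ and stays in $\{K<M\}$ remains in $U$.

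*Step 3: Reversing time.* Let $\bar z$ minimize $K$ on the compact set $\overline U$. Choose $M'$ and $a\in(1,1+\varepsilon]$ with $K(\bar z)<M'$ and $aM'<M$.

By (13), $Z_a$ conserves $K_1+aK_2$. Its orbits from $\{K<M'\}$ therefore stay in the bounded set $\{K<M\}$. It also preserves volume on $\Lambda$. By Poincaré recurrence, almost every point of $U\cap\{K<M'\}$ has its backward orbit in the closure of its forward orbit, and hence in $\overline U$. By continuity, the full $Z_a$-orbit of every point of $\overline U\cap\{K<M'\}$ lies in $\overline U$. The same holds for $Z_1$.

The fields $X$ and $Y$ are linear combinations of $Z_1$ and $Z_a$. Their flows are thus limits of alternating short flows of $\pm Z_1$ and $\pm Z_a$. So $\varphi_s$ and $\psi_s$ preserve $\overline U$ in both time directions, as long as the path stays in $\{K<M'\}$.

*Step 4: The minimizer is an equilibrium.* Every point $z$ on the replicator orbit of $\bar z$ minimizes $K$ on $\overline U$. By Step 3, $\varphi_{-s}\circ\psi_r\circ\varphi_s(z)\in\overline U$ for all small $|s|$ and $|r|$, uniformly along the orbit. Differentiating $K$ at $r=0$ gives $H_{F_s}K(z)=0$, and therefore $H_KF_s(z)=0$.

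Since $H_K=X+Y$, the function $F_s$ is constant along the orbit for each small $s$. So is
$$F_s-F_0=\ln\sum_ix_ie^{s(Ay)_i}.$$
A moment generating function determines its distribution. The continuous functions $(Ay)_i$ thus take values in a fixed finite set along the orbit, and so each is constant. They are all equal, because the differences $\xi_i-\xi_{i'}$ are bounded along the orbit. The same argument applies to $A^\top x$. Hence $\bar z$ is an equilibrium, and it is fully mixed because $K(\bar z)<\infty$. □

**Lemma B.2.** *In every game, and for every strictly complementary $z^*$, the set $\overline{\mathcal R}$ contains an equilibrium.*

*Proof.* Let $\tilde z=(\tilde x,\tilde y)$ minimize $K$ on the compact set $\overline{\mathcal R}$. By continuity, controlled paths from $\tilde z$ that stay in $\{K<M\}$ remain in $\overline{\mathcal R}$. By (1) and (13), $\dot K\le-c\mu$ along the replicator flow, so minimality forces $\mu(\tilde z)=0$. Thus $\tilde z$ is a fully mixed profile of the subgame on $I\times J$.

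Apply Lemma B.1 in that subgame, starting from $\tilde z$. It gives a fully mixed subgame equilibrium $\bar z\in\overline{\mathcal R}$. The divergences from $z^*$ and $\bar z$ differ by a constant along controlled paths in the subgame. So
$$D_{KL}(\bar z\|\tilde z)=K(\tilde z)-K(\bar z)\le0,$$
and $\tilde z=\bar z$ is itself a subgame equilibrium.

It remains to check actions outside $I$ and $J$. Take $z_N\in\mathcal R$ with $z_N\to\tilde z$. The forward replicator orbit of $z_N$ lies in $\mathcal R$, so along it
$$\int_0^\infty\mu\,ds\le C\big(K(z_N)-K(\tilde z)\big)\to0.$$
By (13), the derivative of $D_{KL}(\tilde z\|\cdot)$ along this orbit is $x^\top A\tilde y-\tilde x^\top Ay=O(\mu)$. Hence the whole forward orbit stays within $o(1)$ of $\tilde z$. If some action were a profitable deviation at $\tilde z$, then for large $N$ its probability would grow exponentially forever. This is impossible, so $\tilde z$ is an equilibrium. □

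*Proof of Theorem 4.1.* We proceed in stages $j=0,1,\dots$. Stage $j$ starts from a fully mixed profile $z$ and a strictly complementary equilibrium $z_j^*$ with $D_{KL}(z_j^*\|z)<M_j$. We take $M_0$ large enough for this to hold at $z^0$, and $M_j=4^{-j}$ for $j\ge1$.

Apply Lemma B.2 with $\varepsilon2^{-j}$ in place of $\varepsilon$. It gives a controlled path inside $\{D_{KL}(z_j^*\|\cdot)<M_j\}$ whose endpoint $z'$ satisfies $D_{KL}(\tilde z\|z')<M_{j+1}$ for some equilibrium $\tilde z$. We may take the path to have positive duration. Since $z'$ is fully mixed, this inequality survives mixing a little of $z_j^*$ into $\tilde z$. The mixture is strictly complementary, and we call it $z_{j+1}^*$.

In the coordinates $(\xi,\zeta)$, a round of (MWU) with $(\alpha,\beta)=(ah,h)$ is an Euler step of length $h$ for $Z_a$. Subdivide the path finely enough that all step sizes are below $\varepsilon$ and both strict inequalities hold for the resulting iterates. These iterates form stage $j$.

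By Pinsker's inequality, all iterates of stage $j\ge1$ lie within $O(2^{-j})$ of $z_j^*$. Consecutive stages share a point, so the iterates form a Cauchy sequence. Its limit is a limit of equilibria, and hence an equilibrium. In stage $j$ we have $1\le\alpha_t/\beta_t\le1+\varepsilon2^{-j}$, which completes the proof. □
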